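\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\title{\LARGE \bf
A short proof of the $l_2$ sensitivity bound\\ for contractive linear observers
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We revisit the bound of McGlinchey and Mason on the $l_2$ sensitivity of a Luenberger observer. The bound applies when the state matrix of the observer has spectral norm below one and adjacent signals differ by a geometrically decaying amount. We prove it, with the same hypotheses and constant, by multiplying a one-step inequality by two different sequences and summing. No recursion is solved, and only one geometric series is needed.
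\end{abstract}

\section{Introduction}
State estimates for a road network, a building or an epidemic are computed from measurements of individuals, and publishing the estimates may reveal something about those individuals. \emph{Differential privacy} \cite{Dwork} limits such disclosure by adding noise. When the noise is Gaussian, the amount to be added is set by the $l_2$ \emph{sensitivity} of the estimator, so explicit bounds for this quantity are needed in design.

Le Ny and Pappas \cite{LeNyPappas} developed the Gaussian mechanism for dynamical systems. Le Ny \cite{LeNy} then bounded the sensitivity of contracting observers, using the adjacency relation that we adopt below. With positive systems in view, McGlinchey and Mason studied the $l_1$ sensitivity of Luenberger observers in \cite{MM17,MM20} and the $l_2$ sensitivity in \cite{MM18}. The main result of the latter paper is \cite[Proposition III.1]{MM18}, an explicit bound that holds when the observer's state matrix has spectral norm $N<1$ and the perturbation decays at a rate $\alpha<1$. Our contribution is a simpler proof of this result.

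The proof in \cite{MM18} solves the observer recursion and arrives at the series
\begin{equation}\label{eq:series}
\sum_{k=0}^{\infty}\Big(\sum_{i=0}^{k}N^{k-i}\alpha^i\Big)^2 .
\end{equation}
It then finds the coefficient of every monomial, regroups the terms into two families, and differentiates a power series. A quicker route, which we recall from the contraction estimates of \cite{LeNy}, is to put the inner sum in closed form. For $N\neq\alpha$ this turns \eqref{eq:series} into
\[
\frac{1}{(N-\alpha)^2}\left(\frac{1}{1-N^2}-\frac{2}{1-N\alpha}+\frac{1}{1-\alpha^2}\right).
\]
To reach the bound of \cite{MM18}, one must still combine the fractions, factor $(N-\alpha)^2$ out of a quartic numerator, and treat $N=\alpha$ separately. One can also recognise \eqref{eq:series} as the variance of a second order autoregression and appeal to the theory of such processes \cite{BD}.

The proof given here never forms \eqref{eq:series}. It works with the one-step inequality for the distance between two observer trajectories, uses finite sums until the last line, and has no case distinction. The device of multiplying a recursion by a signal and summing is classical: it is how the Yule--Walker equations \cite{BD} and the Lyapunov equation for a Gramian are derived. We apply it directly to the inequality, which is possible because all the terms are nonnegative.

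\subsection{Outline of paper}
Section \ref{Sec:DP} fixes notation and recalls the role of sensitivity. Section \ref{Sec:sens} contains the bound, its proof and a sufficient condition for equality. Section \ref{Sec:conc} concludes.

\section{Differential Privacy and Sensitivity}
\label{Sec:DP}
We write $\|x\|$ for the Euclidean norm of a vector and $\|M\|$ for the induced (spectral) norm of a matrix. A sequence of vectors $y=(y(k))_{k\geq0}$ has $l_2$ norm given by $\|y\|^2=\sum_{k\geq0}\|y(k)\|^2$. We use the convention $0^0=1$.

Fix $K>0$ and $0\leq\alpha<1$. Following \cite{LeNy}, we call two sequences $y,y'$ in $\mathbb{R}^p$ \emph{adjacent}, written $y\sim y'$, if for some integer $k_0\geq0$
\begin{equation}\label{eq:adj}
\begin{cases}
y(k)=y'(k), & k<k_0,\\
\|y(k)-y'(k)\|\leq K\alpha^{k-k_0}, & k\geq k_0.
\end{cases}
\end{equation}

\begin{definition}
A system $G$, viewed as a map from sequences to sequences, has $l_2$ sensitivity
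\[
\Delta(G):=\sup_{y\sim y'}\|G(y)-G(y')\|.
\]
\end{definition}

The following fact from \cite{LeNyPappas} motivates the definition, although our proofs do not use it. Let $\epsilon>0$ and $0<\delta<1/2$, and let $q$ be the value that a standard normal variable exceeds with probability $\delta$. Add independent centred Gaussian noise of standard deviation $\Delta(G)(q+\sqrt{q^2+2\epsilon})/(2\epsilon)$ to every output component of a causal system $G$. Then the released signal is $(\epsilon,\delta)$-differentially private.

\section{Sensitivity of contractive observers}
\label{Sec:sens}
For the plant $x(k+1)=Ax(k)$, $y(k)=Cx(k)$, the Luenberger observer $\mathcal{L}$ with gain $L$ is the map $y\mapsto z$ given by
\begin{equation}\label{eq:obs}
z(k+1)=(A-LC)z(k)+Ly(k).
\end{equation}
The initial state $z(0)$ is fixed and independent of $y$; in \cite{MM18} it is zero. As in that paper, $y$ ranges over all sequences in $\mathbb{R}^p$, and the bound requires no sign condition on the matrices.

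\subsection{Proving the bound}

\begin{proposition}[McGlinchey and Mason \cite{MM18}]
\label{prop:main}
Suppose that $A\in\mathbb{R}^{n\times n}$, $C\in\mathbb{R}^{p\times n}$ and $L\in\mathbb{R}^{n\times p}$ satisfy $N:=\|A-LC\|<1$. Under the adjacency relation \eqref{eq:adj}, the observer \eqref{eq:obs} satisfies
\begin{equation}\label{eq:bound}
\Delta(\mathcal{L})^2\leq\frac{1}{1-N^2}\cdot\frac{1+N\alpha}{1-N\alpha}\cdot\frac{K^2\|L\|^2}{1-\alpha^2}.
\end{equation}
\end{proposition}

\textbf{Proof:} Let $y\sim y'$, with $k_0$ as in \eqref{eq:adj}. The corresponding outputs $z,z'$ agree up to and including time $k_0$. Put
\[
a_k=\|z(k_0+k)-z'(k_0+k)\|,\qquad u_k=K\|L\|\alpha^k .
\]
By \eqref{eq:obs} and the triangle inequality,
\begin{equation}\label{eq:step}
a_0=0,\qquad a_{k+1}\leq Na_k+u_k .
\end{equation}
Fix $m\geq1$ and form the nonnegative vectors $a=(a_0,\dots,a_m)^T$ and $u=(u_0,\dots,u_m)^T$. Multiplying \eqref{eq:step} by $u_{k+1}=\alpha u_k$ and summing, and then squaring \eqref{eq:step} and summing, we get
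\begin{align}
a^Tu&=\sum_{k=0}^{m-1}a_{k+1}u_{k+1}\leq\alpha\,(Na+u)^Tu,\label{eq:cross}\\
\|a\|^2&=\sum_{k=0}^{m-1}a_{k+1}^2\leq\|Na+u\|^2.\label{eq:square}
\end{align}
Inequality \eqref{eq:cross} says that $a^Tu\leq\frac{\alpha}{1-N\alpha}\|u\|^2$. Expanding \eqref{eq:square} therefore gives
\[
(1-N^2)\|a\|^2\leq\|u\|^2+2Na^Tu\leq\frac{1+N\alpha}{1-N\alpha}\|u\|^2 .
\]
As $m\to\infty$, we have $\|a\|^2\to\|z-z'\|^2$ and $\|u\|^2\to K^2\|L\|^2/(1-\alpha^2)$. This proves \eqref{eq:bound}. \hfill$\blacksquare$

\vspace{3mm}

The proof accounts for each factor in \eqref{eq:bound}. The first comes from the contraction of the observer, and the last bounds the energy injected by the perturbation. The middle factor comes from the cross term $a^Tu$, which measures how much the perturbation overlaps with the deviation it has already caused.

\subsection{Attaining the bound}
An example with equality in \eqref{eq:bound} is given in \cite{MM18}. The eigenvector condition behind that example fits the argument above, so that equality too can be checked without evaluating \eqref{eq:series}.

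\begin{proposition}\label{prop:tight}
In the setting of Proposition \ref{prop:main}, suppose that some unit vector $v\in\mathbb{R}^p$ satisfies $\|Lv\|=\|L\|$ and $(A-LC)Lv=NLv$. Then \eqref{eq:bound} is an equality.
\end{proposition}

\textbf{Proof:} Take $y(k)=K\alpha^kv$ and $y'=0$, which are adjacent with $k_0=0$. By induction, $z(k)-z'(k)=c_kLv$, where $c_0=0$ and $c_{k+1}=Nc_k+K\alpha^k\geq0$. Hence $a_k=c_k\|L\|$, and \eqref{eq:step} holds with equality. The sequence $(a_k)$ is square summable by Proposition \ref{prop:main}, so we may repeat the calculation with $m=\infty$. Now \eqref{eq:cross} and \eqref{eq:square} are equalities, and so is every later step. Thus $\|z-z'\|^2$ equals the right side of \eqref{eq:bound}. \hfill$\blacksquare$

\begin{example}
Given $0\leq N<1$ and $\ell\geq0$, take $n=p=1$, $A=N+\ell$, $C=1$ and $L=\ell$. Proposition \ref{prop:tight} applies with $v=1$. Here $A$, $C$, $LC$ and $A-LC$ are all nonnegative. So no smaller bound depending only on $K$, $\alpha$, $N$ and $\|L\|$ is valid, even for positive observers.
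\end{example}

\section{Conclusions and future work}
\label{Sec:conc}
We have obtained the sensitivity bound of \cite{MM18} from the two inequalities \eqref{eq:cross} and \eqref{eq:square}. The observer enters the argument only through \eqref{eq:step}. The same proof therefore covers any recursion $z(k+1)=f_k(z(k),y(k))$ with a fixed initial state for which
\[
\|f_k(z,y)-f_k(z',y')\|\leq N\|z-z'\|+\ell\|y-y'\|
\]
holds for all $k,z,z',y,y'$, with $0\leq N<1$ and $\ell\geq0$. In this case, which is a contraction setting of the kind studied in \cite{LeNy}, $\ell$ replaces $\|L\|$ in \eqref{eq:bound}.

We have not addressed the problem, also considered in \cite{MM18}, of choosing a positive observer that minimises the bound. It would be interesting to know whether a componentwise version of \eqref{eq:cross} and \eqref{eq:square} gives sharper bounds for such observers that are still convenient to minimise.

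\end{document}
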